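# Weak covering of high-dimensional convex bodies by smaller copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every dimension $d$, 90% of a cube can be covered by 15 parallel cubes of half its volume, although full coverage takes $2^d$ of them. We ask whether giving up 10% of the volume makes covering equally cheap for every convex body. It does not: in the worst case, the number of homothetic copies of half the volume that are needed is $\exp\Theta(d^{1/3})$. More generally, fix $0<v<1-\gamma<1$. For large $d$ and all ratios $r\in[1/2,v^{1/d}]$, the worst-case number of translates of $rK$ needed to cover the proportion $1-\gamma$ of a convex body $K\subset\mathbb R^d$ is $\exp\Theta(d(1-r)^{2/3})$. The lower bound comes from an intersection of a ball and two boxes. The upper bound comes from Gaussian random designs and uses the recently proved Kannan–Lovász–Simonovits conjecture. We also find, for $n\le e^d$, the worst-case order of the gain from quantizing the unit ball of a $d$-dimensional normed space, in its own norm, by $n$ points.

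**Keywords:** covering · quantization · Hadwiger's problem · random design · high dimension

## 1 Introduction

Zhigljavsky and Noonan [21] studied how to cover most of a high-dimensional cube by balls or by smaller cubes. They advise leaving the vertices uncovered, and keeping the centres at a carefully tuned distance from the middle of the cube (the '$\delta$-effect'). For covering by cubes the saving is enormous, as an exponential number of copies is replaced by a number independent of the dimension when the copies have half the volume. We determine how much of this saving survives when the cube is replaced by an arbitrary convex body.

### 1.1 Main notation

- $\|\cdot\|$: the Euclidean norm, and the Hilbert–Schmidt norm for matrices and tensors;
- $\mathcal B_d(\rho)$: the ball of radius $\rho$ centred at $0$; $\mathcal C_d=[-1,1]^d$;
- $K$: a convex body in $\mathbb R^d$, called symmetric if $K=-K$;
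- $X$: a uniform random point of $K$; the body is *isotropic* if $X$ has mean $0$ and identity covariance matrix;
- $G$: a standard Gaussian vector independent of $X$; $\phi$, $\Phi$: the standard normal density and c.d.f.;
- $h$: differential entropy, with natural logarithms;
- $r\in(0,1)$: the ratio of the smaller copies; throughout, $\varepsilon=1-r$;
- $C,C_0,C_1,c_0$: positive absolute constants; $C$ may change from line to line.

### 1.2 Main problem of interest

For a design $\mathbb Z_n=\{Z_1,\dots,Z_n\}\subset\mathbb R^d$, the covered proportion of $K$ is
$$
C_K(\mathbb Z_n,r)=\mathbb P\Big\{X\in\bigcup_{j=1}^n(Z_j+rK)\Big\}.
$$
For $0<\gamma<1$, let $N_\gamma(K,r)$ be the least $n$ for which some design has $C_K(\mathbb Z_n,r)\ge1-\gamma$. This number is an affine invariant of $K$. The case $K=\mathcal C_d$ is the problem of [21, Sect. 4]. We study the worst case
$$
N_\gamma(d,r)=\sup_{K\subset\mathbb R^d}N_\gamma(K,r).
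$$

If $r^d\ge1-\gamma$, one copy suffices. Our main result describes what happens below this threshold.

**Theorem 1.** *Let $0<v<1-\gamma<1$. There exist $c>0$ and $d_0$, depending only on $\gamma$ and $v$, such that for $d\ge d_0$ and $1/2\le r\le v^{1/d}$,*
$$
c\,d(1-r)^{2/3}\le\log N_\gamma(d,r)\le C\,d(1-r)^{2/3}.
$$
*The lower bound holds for a symmetric body. In particular, if $r^d=v$ then $\log N_\gamma(d,r)$ is of order $d^{1/3}$.*

Thus there are bodies for which covering 90% of the volume takes $\exp(cd^{1/3})$ copies, even when each copy has 89% of the volume.

For $\gamma=0$ the problem is a quantitative form of Hadwiger's covering problem; see [17, 22] for the dependence on $r$. The classical bounds for Hadwiger's problem were improved in [12, 8], and the optimal exponential rate was obtained in [11]. Because of the cube, no general bound for full coverings can be smaller than $2^d$. Weak coverings of cubes by balls, and quantization of cubes, are studied further in [18, 20]. For $N_\gamma(d,r)$ with $\gamma>0$, we know of no earlier estimates beyond those inherited from full coverings and the volume bound $(1-\gamma)r^{-d}$. When $r^d=v$, these leave the whole range from a constant to an exponential in $d$.

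### 1.3 Two obstacles and a compromise

The exponent $2/3$ has a simple explanation, made precise in Section 2. The difficulty lies in covering a thin outer shell of $K$. Let a centre $Z$ have norm $\delta\sqrt d$.

1. If part of the boundary is round, then $Z$ has to be long for $Z+rK$ to reach the shell. At most about $\exp(-d\varepsilon^2/\delta^2)$ of the shell gets covered.
2. If the boundary has flat facets in sufficiently many directions, then $Z$ has to be short. At most about $\exp(-d\delta)$ of the translate stays inside $K$.

A body can present both obstacles at once. The best compromise is then $\delta\asymp\varepsilon^{2/3}$, which is the form the $\delta$-effect takes here. The upper bound in Theorem 1 says that no convex body presents an obstacle of larger order.

### 1.4 Structure of the paper and main results

In Section 2 we construct the difficult body. Section 3 contains the proof of Theorem 1. In Section 4 we return to the cube, and in Section 5 we treat quantization. Appendix A lists the known facts we use, and Appendix B proves an entropy estimate.

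The main results are:

- a bound on the coverage of an intersection of a ball and two boxes, valid for all designs (Theorem 2);
- a Gaussian covering scheme for all convex bodies, for $r\ge1/2$ and $\gamma\ge e^{-\sqrt d}$ (Theorem 3);
- the worst-case order $1/d+(\log n/d)^{3/2}$ of the quantization gain for symmetric bodies and $n\le e^d$ (Theorem 4).

One ingredient is very recent. The upper bound in Theorem 1 and the guaranteed gain in Theorem 4 use the Kannan–Lovász–Simonovits (KLS) theorem, for which we cite the preprint [6]; see also [2]. With Klartag's published estimate [14] in its place, the upper bound in Theorem 1 holds with an extra factor $(\log d)^{2/3}$. Theorem 2 needs neither result.

## 2 Volume of intersection of a body and its smaller copy

### 2.1 Construction of the body

Fix $\eta\in(0,1)$ and put $\lambda=\eta/12$ and $\beta=\lambda^{5/2}$. By Kashin's theorem (Section A.2), there are two orthonormal bases $e_1,\dots,e_d$ and $e_{d+1},\dots,e_{2d}$ such that
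$$
\sum_{i=1}^{2d}|\langle Z,e_i\rangle|\ge c_0\sqrt d\,\|Z\|\qquad\text{for all }Z\in\mathbb R^d. \tag{1}
$$
For $a=(a_1,\dots,a_{2d})\in[0,\infty)^{2d}$ and $\rho\ge0$, define
$$
K(a,\rho)=\{x\in\mathcal B_d(\rho):\ |\langle x,e_i\rangle|\le a_i,\ i=1,\dots,2d\},
$$
$$
\Psi(a,\rho)=\operatorname{vol}(K(a,\rho))\exp\Big\{-\beta\sum_ia_i-\sqrt d\,\rho\Big\}.
$$
The function $\Psi$ is continuous, tends to zero at infinity and is positive exactly when all its arguments are positive. Hence it attains its maximum at a point $(a^*,R)$ with positive coordinates.

Throughout this section, $K=K(a^*,R)$. This is a symmetric intersection of a ball and two boxes. Maximality means that for all $(a,\rho)$,
$$
\frac{\operatorname{vol}(K(a,\rho))}{\operatorname{vol}(K)}\le\exp\Big\{-\beta\sum_i(a_i^*-a_i)-\sqrt d\,(R-\rho)\Big\}. \tag{2}
$$

This way of choosing a body comes from Minkowski's existence theorem. Ball [3] used it, with normals satisfying an inequality like (1), to construct a polytope all of whose shadows are large. We have added the spherical constraint.

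### 2.2 Properties of the body

**Lemma 1.** *The following hold.*

*(a) $(1-\eta/2)\sqrt d\le R\le\sqrt d$.*

*(b) $\mathbb P\{\|X\|\le\rho\}\le e^{-\sqrt d(R-\rho)}$ for $0\le\rho\le R$.*

*(c) $\mathbb P\{\langle X,u\rangle\ge s\}\le e^{-s^2/2}$ for every unit vector $u$ and $s\ge0$.*

*(d) $\mathbb P\{X\in Z+K\}\le\exp\{-\frac12\beta c_0\sqrt d\,\|Z\|\}$ for every $Z\in\mathbb R^d$.*

**Proof.** (a) The function $s\mapsto\Psi(sa^*,sR)$ is maximal at $s=1$. Since volume is homogeneous of degree $d$, this gives $\beta\sum_i a_i^*+\sqrt d\,R=d$. Hence $R\le\sqrt d$ and
$$
\Psi(a^*,R)\le e^{-d}\operatorname{vol}(\mathcal B_d(R)).
$$
Now take $\rho=\sqrt d$ and all $a_i=\lambda^{-3/2}$, so that $\beta\sum_ia_i=2\lambda d$. Applying inequality (8) of Section A.1 once for each basis, we get
$$
\Psi(a,\sqrt d)\ge e^{-d-6\lambda d}\operatorname{vol}(\mathcal B_d(\sqrt d)).
$$
Comparing the two estimates gives $R\ge e^{-6\lambda}\sqrt d\ge(1-\eta/2)\sqrt d$.

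(b) This is (2) with $a=a^*$.

(c) We use the midpoint argument of [1]. We may assume $s<R$. Let $A=\{x\in K:\langle x,u\rangle\ge s\}$. If $x\in A$ and $y\in-A$, then $\|x-y\|\ge2s$. By the parallelogram law, $(x+y)/2$ is a point of $K$ of norm at most $\sqrt{R^2-s^2}$. The Brunn–Minkowski inequality, (b) and (a) now give
$$
\frac{\operatorname{vol}(A)}{\operatorname{vol}(K)}\le e^{-\sqrt d(R-\sqrt{R^2-s^2})}\le e^{-\sqrt d\,s^2/(2R)}\le e^{-s^2/2}.
$$

(d) We may assume that $K\cap(Z+K)$ is non-empty. Let $x$ belong to it and put $y=x-Z/2$. Both points $y\pm Z/2$ lie in $K$, so $\|y\|\le R$ and
$$
|\langle y,e_i\rangle|\le a_i:=a_i^*-\tfrac12|\langle Z,e_i\rangle|.
$$
Thus $K\cap(Z+K)$ lies in a translate of $K(a,R)$. Apply (2) and then (1). $\square$

### 2.3 The part of the outer shell covered by one copy

Put $q=1-(1-\eta/2)\varepsilon$ and
$$
p(Z)=\mathbb P\{\|X\|>qR,\ X\in Z+rK\}.
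$$
Since $q>r$, we have $p(0)=0$.

**Lemma 2.** *Let $b_1=\beta c_0/2$ and $b_2=\eta^4/2048$. If $\|Z\|=\delta\sqrt d>0$, then*
$$
p(Z)\le\exp\big\{-d\max(b_1\delta,\ b_2\varepsilon^2/\delta^2)\big\}\le\exp\big\{-(b_1^2b_2)^{1/3}d\,\varepsilon^{2/3}\big\}. \tag{3}
$$

**Proof.** Since $rK\subset K$, Lemma 1(d) gives $p(Z)\le e^{-b_1\delta d}$.

Next, we have $q-r=\eta\varepsilon/2$, $q+r\ge\eta/2$ and $R^2\ge d/4$. On the event defining $p(Z)$, therefore,
$$
2\langle X,Z\rangle\ge\|X\|^2-\|X-Z\|^2\ge(q^2-r^2)R^2\ge\eta^2\varepsilon d/16.
$$
Lemma 1(c) with $u=Z/\|Z\|$ gives $p(Z)\le\exp\{-b_2d\varepsilon^2/\delta^2\}$. The second inequality in (3) follows from $\max(x,y)\ge x^{2/3}y^{1/3}$. $\square$

## 3 Covering a convex body by $n$ smaller copies

### 3.1 A bound for all designs

**Theorem 2.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. In every dimension $d$, the body $K$ of Section 2.1 satisfies*
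$$
C_K(\mathbb Z_n,r)\le e^{-(1-\eta)\varepsilon d}+n\exp\{-c_\eta d\,\varepsilon^{2/3}\} \tag{4}
$$
*for all $r=1-\varepsilon\in(0,1)$ and all designs $\mathbb Z_n$.*

**Proof.** By Lemma 1(a) and (b),
$$
\mathbb P\{\|X\|\le qR\}\le e^{-(1-\eta/2)^2\varepsilon d}\le e^{-(1-\eta)\varepsilon d}.
$$
The rest of the covered set has probability at most $\sum_jp(Z_j)$, and Lemma 2 applies. $\square$

Lemma 2 also locates the useful centres. For fixed $\eta$ and $M$, the inequality $p(Z)\ge\exp\{-Md\varepsilon^{2/3}\}$ forces $\|Z\|$ to be within a constant factor of $\varepsilon^{2/3}\sqrt d$. This suggests the following scheme.

### 3.2 The main covering scheme

By affine invariance, it is enough to cover isotropic bodies. Let $K$ be isotropic, and let $\kappa$ be a constant for which the Poincaré inequality
$$
\operatorname{var}g(X)\le\kappa\,\mathbb E\|\nabla g(X)\|^2 \tag{5}
$$
holds for all smooth $g$. Linear functions show that $\kappa\ge1$. By the KLS theorem (Section A.4), $\kappa$ can be taken to be an absolute constant.

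**Scheme G.** *$Z_j=r\sigma G_j$, where $G_1,\dots,G_n$ are independent standard Gaussian vectors and $\sigma>0$ is a parameter.*

**Theorem 3.** *Let $K$ be isotropic and satisfy (5). Let $1/2\le r<1$ and $e^{-\sqrt d}\le\gamma<1$. Then Scheme G with $\sigma=(\varepsilon^2/\kappa)^{1/3}$ has $\mathbb E\,C_K(\mathbb Z_n,r)\ge1-\gamma$ whenever*
$$
\log n\ge C\big(d(\kappa\varepsilon)^{2/3}+\log(2/\gamma)\big).
$$
*Consequently, for these $r$ and $\gamma$ and every convex body $K\subset\mathbb R^d$,*
$$
\log N_\gamma(K,r)\le C\big(d\,\varepsilon^{2/3}+\log(2/\gamma)\big). \tag{6}
$$

### 3.3 Theoretical investigation of Scheme G

Define
$$
\ell(y)=\mathbb P\{y-\sigma G\in K\}\in(0,1),\qquad U(y)=-\Phi^{-1}(\ell(y)).
$$
A point $x$ lies in $Z_j+rK$ with probability $\ell(x/r)$. The usual random coding identity (see [21, Sect. 3.2] or [15, Theorem 9]) therefore reads
$$
1-\mathbb E\,C_K(\mathbb Z_n,r)=\mathbb E\big(1-\ell(X/r)\big)^n. \tag{7}
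$$

We need a lower bound on $\ell(X/r)$ that holds with high probability. It will come from the entropy increment
$$
D(t)=h(X+\sqrt t\,G)-h(X).
$$

**Lemma 3.** *The function $U$ is convex and $1/\sigma$-Lipschitz. For every $s\ge0$,*
$$
\mathbb P\big\{U(X)>\sqrt{2D(\sigma^2)+2}+s\big\}\le e^{-s^2/2}.
$$

**Proof.** The number $\ell(y)$ is the Gaussian measure of $(y-K)/\sigma$. Convexity of $U$ follows from Ehrhard's inequality, and the Lipschitz property from the shift inequality (Section A.3).

The vector $Y=X+\sigma G$ has density $\ell/\operatorname{vol}(K)$. Hence
$$
\mathbb E[-\log\ell(Y)]=h(Y)-\log\operatorname{vol}(K)=D(\sigma^2).
$$

Given $Y$, let $\xi$ be a standard normal variable conditioned to be at least $U(Y)$. Since $\ell=\Phi(-U)$, the pair $(Y,\xi)$ has density
$$
(y,z)\mapsto\mathbf 1\{U(y)\le z\}\,\phi(z)/\operatorname{vol}(K).
$$
So $\xi$ has density $m\phi$, where $m(z)=\operatorname{vol}\{U\le z\}/\operatorname{vol}(K)$. As $U$ is convex, $m$ is log-concave by the Brunn–Minkowski inequality. By Section A.3,
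$$
\mathbb Ee^{s\xi}\le e^{s\mathbb E\xi+s^2/2}.
$$

To bound $\mathbb E\xi$, note that given $Y$, the ratio $\Phi(-\xi)/\ell(Y)$ is uniform on $(0,1)$. Therefore $\mathbb E[-\log\Phi(-\xi)]=D(\sigma^2)+1$. Since $\max(z,0)^2/2\le-\log\Phi(-z)$ for all $z$, we obtain
$$
\mathbb E\xi\le\sqrt{2D(\sigma^2)+2}.
$$

Finally, $\mathbb E(Y\mid X)=X$ and $e^{sU}$ is convex. By Jensen's inequality and $U(Y)\le\xi$,
$$
\mathbb Ee^{sU(X)}\le\mathbb Ee^{sU(Y)}\le\mathbb Ee^{s\xi}.
$$
Markov's inequality completes the proof. $\square$

**Lemma 4.** *If $K$ is isotropic and satisfies (5), then $D(t)\le10^4\kappa\,d\sqrt t$ for all $t>0$.*

The proof is in Appendix B. For $t$ of order one, a bound of this form follows from the work of Ball and Nguyen [5]; we need the rate $\sqrt t$ for small $t$. Closely related dimension-free estimates, for Dirichlet eigenvalues and for the Fisher information of densities supported in $K$, appear in [9, 23]. We do not use them.

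**Proof of Theorem 3.** Since $1/r-1\le2\varepsilon$, the Lipschitz property gives
$$
U(X/r)\le U(X)+2\varepsilon\|X\|/\sigma.
$$
By Paouris' inequality (Section A.4),
$$
\mathbb P\{\|X\|>3C_0\sqrt d\}\le e^{-3\sqrt d}\le\gamma/3.
$$
Together with Lemma 3, this shows that with probability at least $1-2\gamma/3$,
$$
U(X/r)\le w:=\sqrt{2D(\sigma^2)+2}+\sqrt{2\log(3/\gamma)}+6C_0\varepsilon\sqrt d/\sigma.
$$
On this event, $\ell(X/r)\ge\Phi(-w)\ge\phi(w+1)\ge e^{-w^2-2}$. Hence (7) is at most $\gamma$ as soon as $n\ge e^{w^2+2}\log(3/\gamma)$. By Lemma 4,
$$
w^2\le C\big(\kappa d\sigma+d\varepsilon^2/\sigma^2+\log(2/\gamma)\big).
$$
For the chosen $\sigma$, each of the first two terms equals $d(\kappa\varepsilon)^{2/3}$. This proves the first assertion. Some realization of the scheme covers at least the expected proportion, so (6) follows from the KLS theorem. $\square$

### 3.4 Proof of Theorem 1

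For $r\le v^{1/d}$ we have $\varepsilon d\ge d(1-v^{1/d})$, and the right-hand side tends to $\log(1/v)$. Hence $d\varepsilon^{2/3}=d^{1/3}(\varepsilon d)^{2/3}$ tends to infinity uniformly in $r$.

For large $d$ we therefore have $\gamma\ge e^{-\sqrt d}$ and $\log(2/\gamma)\le d\varepsilon^{2/3}$. The upper bound follows from (6).

For the lower bound, choose $\eta$ with $v^{1-\eta}<1-\gamma$. There is $b=b(\gamma,v)>0$ such that $e^{-(1-\eta)\varepsilon d}\le1-\gamma-b$ for all large $d$. By (4), the body of Section 2.1 satisfies
$$
N_\gamma(K,r)\ge b\exp\{c_\eta d\varepsilon^{2/3}\}.
$$
For large $d$, this gives the lower bound with $c=c_\eta/2$. $\square$

## 4 Covering a cube by cubes

We now justify what was said about the cube. The same short argument shows that for $r\ge1/2$ an optimal design can be found among two-level designs, the class to which Scheme 3 of [21] belongs.

**Proposition 1.** *Let $1/2\le r<1$. For all $n$ and $d$, the maximum of $C_{\mathcal C_d}(\mathbb Z_n,r)$ is attained with all $Z_j\in\{-\varepsilon,\varepsilon\}^d$, repetitions being allowed. Moreover,*
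$$
N_\gamma(\mathcal C_d,r)\le\Big\lceil\frac{e^{2\varepsilon d}}{e\gamma}\Big\rceil\le\Big\lceil\frac{r^{-2d}}{e\gamma}\Big\rceil.
$$

**Proof.** Moving a coordinate of a centre to the nearest point of $[-\varepsilon,\varepsilon]$ can only enlarge the covered set. So assume that all coordinates $z_{ji}$ of the centres lie in this interval.

Generate the coordinates $x_i$ of $X$ independently, as follows. Draw $t_i$ uniformly from $[-\varepsilon,\varepsilon]$ and an independent fair sign $s_i$. With probability $2\varepsilon$, call $i$ *critical* and set $x_i=t_i+s_ir$. Otherwise draw $x_i$ uniformly from $[-1+2\varepsilon,1-2\varepsilon]$. Then $x_i$ is uniform on $[-1,1]$.

The inequality $|x_i-z_{ji}|\le r$ always holds for non-critical $i$. For critical $i$, it holds exactly when $s_i(z_{ji}-t_i)\ge0$. Consequently, for almost every $(t_1,\dots,t_d)$, the conditional coverage probability equals the coverage of the design with coordinates $\varepsilon\operatorname{sign}(z_{ji}-t_i)$. The coverage of any design is thus an average of coverages of two-level designs, which proves the first assertion.

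Now choose the centres independently and uniformly from $\{-\varepsilon,\varepsilon\}^d$. Let $\nu$ be the number of critical indices. Using $(1-p)^n\le1/(enp)$, we find that the expected uncovered proportion is
$$
\mathbb E(1-2^{-\nu})^n\le\frac{\mathbb E\,2^\nu}{en}=\frac{(1+2\varepsilon)^d}{en}\le\frac{e^{2\varepsilon d}}{en}.
$$
It remains to note that $e^{\varepsilon}\le1/r$. $\square$

For $r^d=1/2$ and $\gamma=0.1$, the bound is $\lceil40/e\rceil=15$.

## 5 Quantization

Let $K$ be symmetric, and let $\|\cdot\|_K$ be the norm with unit ball $K$. The optimal mean square quantization error in this norm is
$$
\theta_n(K)=\inf_{\mathbb Z_n}\mathbb E\varrho^2,\qquad\varrho=\min_{j\le n}\|X-Z_j\|_K.
$$
The link with covering is the identity $\mathbb P\{\varrho\le r\}=C_K(\mathbb Z_n,r)$. The single point $0$ gives the error $d/(d+2)$. We call $1-\theta_n(K)$ the gain.

**Theorem 4.** *For all $d\ge1$ and $1\le n\le e^d$,*
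$$
\frac1C\left[\frac1d+\Big(\frac{\log n}d\Big)^{3/2}\right]\le\inf_K\big(1-\theta_n(K)\big)\le C\left[\frac1d+\Big(\frac{\log n}d\Big)^{3/2}\right],
$$
*where the infimum is over all symmetric convex bodies in $\mathbb R^d$.*

**Proof.** For the right-hand inequality, take the body of Theorem 2 with $\eta=1/2$, and write $c=c_{1/2}$. For every design,
$$
1-\mathbb E\varrho^2\le2\int_0^1\mathbb P\{\varrho\le1-\varepsilon\}\,d\varepsilon\le\frac4d+2\int_0^\infty\min\big(1,ne^{-cd\varepsilon^{2/3}}\big)\,d\varepsilon.
$$
The last integral equals $\mathbb E[((\log n+\zeta)/(cd))^{3/2}]$, where $\zeta$ is a standard exponential variable. It is at most $C((\log n)^{3/2}+1)/d^{3/2}$, as required.

For the left-hand inequality, let $K$ be any symmetric body. The gain is always at least $2/(d+2)$. By (6), there is $C_1\ge1$ such that
$$
\log\big(N_{1/2}(K,r)+1\big)\le C_1(1+d\varepsilon^{2/3})\qquad\text{for }\varepsilon\le1/2.
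$$
If $\log n\le2C_1$, the bound $2/(d+2)$ suffices. Otherwise take $\varepsilon=(\log n/(2C_1d))^{3/2}<1/2$. Then $n-1$ copies cover half of $K$. After adding the origin to this design, we have $\varrho\le1$ always and $\varrho\le1-\varepsilon$ with probability at least $1/2$. The gain is therefore also at least $\varepsilon/2$. $\square$

For comparison, Proposition 1 with $\gamma=1/2$ and $\varepsilon=(\log n)/(2d)$ shows that the gain for the cube is at least $(\log n)/(4d)$ with $n+1$ points, for $2\le n\le e^d$. For the body of Section 2, even $\exp(d^{1/3})$ points improve the gain of a single point by only a bounded factor.

## Appendix A: Several facts about high-dimensional convex bodies

### A.1 Intersection with a large cube

We use the Brunn–Minkowski inequality in the form
$$
\operatorname{vol}(sA+(1-s)B)\ge\operatorname{vol}(A)^s\operatorname{vol}(B)^{1-s},\qquad0<s<1.
$$

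Let $A\subset\mathcal B_d(\sqrt d)$ be a symmetric convex body. Let $B$ be a cube of side $2\lambda^{-3/2}$ centred at $0$, in any orientation. Then
$$
\operatorname{vol}(A\cap B)\ge e^{-2\lambda d}\operatorname{vol}(A). \tag{8}
$$

Indeed, the function $x\mapsto\operatorname{vol}(A\cap(x+B))$ is even and log-concave, so it is maximal at $0$. Integrating it gives
$$
\operatorname{vol}(A)\operatorname{vol}(B)\le\operatorname{vol}(A\cap B)\operatorname{vol}(A+B).
$$
On the other hand,
$$
\operatorname{vol}(A+B)\le\int e^{\lambda(d-\operatorname{dist}(x,B)^2)}dx=e^{\lambda d}\big(2\lambda^{-3/2}+\sqrt{\pi/\lambda}\big)^d\le e^{2\lambda d}\operatorname{vol}(B).
$$

### A.2 Two orthonormal bases

Kashin's theorem [13] (see also [4, Lecture 4]) provides an absolute constant $c_0>0$ and, for each $d$, an orthogonal matrix $O$ such that $\|Z\|_1+\|OZ\|_1\ge c_0\sqrt d\,\|Z\|$ for all $Z\in\mathbb R^d$. This is (1).

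### A.3 Gaussian measure

For a convex body $A$, put $\psi(A)=\Phi^{-1}(\mathbb P\{G\in A\})$.

- *Ehrhard's inequality* [10]: $\psi(sA+(1-s)B)\ge s\psi(A)+(1-s)\psi(B)$ for $0\le s\le1$.
- *The shift inequality* [16]: $|\psi(A+z)-\psi(A)|\le\|z\|$.
- *The Brascamp–Lieb inequality* [7]: a random variable $\xi$ with density $m\phi$, where $m$ is log-concave, has variance at most $1$.

The last statement applies to every exponential tilt of $\xi$. Hence the second derivative of $s\mapsto\log\mathbb Ee^{s\xi}$ is at most $1$, and $\mathbb Ee^{s\xi}\le e^{s\mathbb E\xi+s^2/2}$.

### A.4 Concentration in isotropic bodies

Let $K\subset\mathbb R^d$ be isotropic.

- *Paouris' inequality* [19]: $\mathbb P\{\|X\|>C_0s\sqrt d\}\le e^{-s\sqrt d}$ for $s\ge1$.
- *Klartag's bound* [14]: (5) holds with $\kappa=C\log d$ for $d\ge2$.
- *The KLS theorem* [6, Theorem 1.1]: (5) holds with an absolute constant $\kappa$.

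## Appendix B: Proof of the entropy estimate

We prove Lemma 4. By convexity, adding a small multiple of an independent copy of $X$ increases the entropy very little. We use (5) to transfer this bound to Gaussian noise.

### B.1 An auxiliary inequality

For every smooth $g$,
$$
\mathbb E\|\nabla g(X)\|^2\le2\operatorname{var}g(X)+3\kappa^2\,\mathbb E\|\nabla^2g(X)\|^2. \tag{9}
$$

To see this, put $\mu=\mathbb E\nabla g(X)$ and $\omega=\mathbb E\|\nabla g(X)-\mu\|^2$. The left-hand side of (9) is $\|\mu\|^2+\omega$. By isotropy, and (5) applied to $g-\langle\mu,\cdot\rangle$,
$$
\|\mu\|^2=\operatorname{var}\langle\mu,X\rangle\le2\operatorname{var}g(X)+2\kappa\omega.
$$
Applying (5) to each partial derivative of $g$ gives $\omega\le\kappa\,\mathbb E\|\nabla^2g(X)\|^2$. Since $\kappa\ge1$, (9) follows.

### B.2 A two-parameter family

Let $X'$ be a copy of $X$ independent of $(X,G)$. For $\alpha,t>0$, put
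$$
S=X+\alpha X'+\sqrt t\,G,\qquad F(\alpha,t)=h(S)-h(X).
$$
The difference $F(\alpha,t)-D(t)$ is the mutual information between $X'$ and $S$. By the data processing inequality, it is at most $h(X+\alpha X')-h(X)$. As $X+\alpha X'\in(1+\alpha)K$, this is at most $d\log(1+\alpha)$. Thus
$$
0\le D(t)\le F(\alpha,t)\le D(t)+\alpha d. \tag{10}
$$

Write the density of $S$ as $e^{-V}$. With $W=X+\alpha X'$, we have
$$
V(y)=\frac{\|y\|^2}{2t}+\frac d2\log(2\pi t)-\log\mathbb E\exp\Big\{\frac{\langle y,W\rangle}t-\frac{\|W\|^2}{2t}\Big\}.
$$
Since $W$ is bounded, $V$ is smooth and all its derivatives grow at most polynomially in $y$, locally uniformly in $(\alpha,t)$. The density has Gaussian tails. This justifies the differentiations and integrations by parts below.

The Hessian $H=\nabla^2V$ satisfies $0\le H\le I/t$. The upper bound follows from the formula for $V$. The lower bound holds because convolution preserves log-concavity.

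Define the following functions of $(\alpha,t)$:
$$
J=\mathbb E\|\nabla V(S)\|^2,\qquad Q=\mathbb E\|H(S)\|^2,\qquad T=\mathbb E\|\nabla^3V(S)\|^2.
$$
They satisfy
$$
\partial_tF=J/2,\qquad\partial_tJ=-Q,\qquad\partial_tQ\le-T,\qquad\partial_\alpha F=\mathbb E\langle\nabla V(S),X'\rangle. \tag{11}
$$

The first three relations are standard for the heat flow, and we recall their derivation. Put $L=\partial_t-\frac12\Delta+\langle\nabla V,\nabla\rangle$. Integration by parts gives $\partial_t\mathbb Eg(S)=\mathbb E\,Lg(S)$ for functions $g$ that may depend on $t$. Also $L(g^2)=2gLg-\|\nabla g\|^2$.

The heat equation reads $\partial_tV=\frac12\Delta V-\frac12\|\nabla V\|^2$. It implies, entry by entry,
$$
LV=\tfrac12\|\nabla V\|^2,\qquad L\nabla V=0,\qquad LH=-H^2.
$$
These yield the first two relations in (11), and
$$
\partial_tQ=-T-2\,\mathbb E\operatorname{tr}H(S)^3\le-T.
$$
The last relation follows by differentiating $h(S)=\mathbb EV(S)$ in $\alpha$, because $\mathbb E(\partial_\alpha V)(S)=-\partial_\alpha\int e^{-V}=0$.

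By (11), $J$ and $Q$ are non-increasing in $t$. Since $F$ and $J$ are non-negative, it follows that
$$
J(\alpha,t)\le\frac{2F(\alpha,t)}t,\qquad Q(\alpha,t)\le\frac{2J(\alpha,t/2)}t\le\frac{8F(\alpha,t/2)}{t^2}. \tag{12}
$$

### B.3 A differential inequality

For any $y,z$, we have $\nabla V(y)-\nabla V(z)=\bar H(y-z)$, where $\bar H$ is the average of $H$ over the segment joining them. As $t\bar H^2\le\bar H$,
$$
t\,\|\nabla V(y)-\nabla V(z)\|^2\le\langle\nabla V(y)-\nabla V(z),\,y-z\rangle.
$$
Put $Y=X+\sqrt t\,G$, and let $X''$ be a further independent copy of $X$. Substitute $y=Y+\alpha X'$ and $z=Y+\alpha X''$, and take expectations. Since $X'$ and $X''$ have mean zero, (11) gives
$$
t\sum_{i=1}^d\mathbb E\operatorname{var}\big(\partial_iV(S)\mid Y\big)\le\alpha\,\partial_\alpha F.
$$
In particular, $\partial_\alpha F\ge0$.

Conditionally on $Y$, apply (9) to the function $x\mapsto\partial_iV(Y+\alpha x)$ and the random point $X'$. Summing over $i$ and averaging over $Y$, we get
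$$
\alpha^2Q\le\frac{2\alpha}t\,\partial_\alpha F+3\kappa^2\alpha^4T.
$$
By (11), this implies
$$
-\partial_tJ+3\kappa^2\alpha^2\,\partial_tQ\le\frac2{\alpha t}\,\partial_\alpha F. \tag{13}
$$

### B.4 Completion of the proof

Let
$$
A=\sup_{t>0}\frac{D(t)}{d\sqrt t}.
$$
We first check that $A$ is finite. The Gaussian maximum entropy bound gives $D(t)\le\frac d2\log(2\pi e(1+t))-h(X)$, which handles $t\ge1$.

For $t\le1$, choose $a>0$ with $\mathcal B_d(a)\subset K$. Put $g(y)=\operatorname{dist}(y,K)/\sqrt t$ and use the Gibbs inequality $h(Y)\le\mathbb Eg(Y)+\log\int e^{-g}$. If $\|z\|\le a$, then $(1-\|z\|/a)K+z\subset K$. Hence $\mathbb P\{X+z\notin K\}\le d\|z\|/a$ for all $z$, and
$$
\mathbb Eg(Y)\le\mathbb E\big[\|G\|\,\mathbf 1\{Y\notin K\}\big]\le d^2\sqrt t/a.
$$
Moreover,
$$
\int e^{-g}\le\operatorname{vol}(K)\int_0^\infty e^{-s}(1+s\sqrt t/a)^d\,ds.
$$
Thus $D(t)=O(\sqrt t)$ for $t\le1$, with a constant depending on $K$, and so $A<\infty$.

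We may assume $A\ge1$. Choose $\tau>0$ with $D(\tau)\ge\frac34Ad\sqrt\tau$, and put
$$
B=\frac{Ad}{\sqrt\tau},\qquad\alpha_0=\frac{\sqrt\tau}{200\kappa}.
$$
Let $\alpha\in[\alpha_0,2\alpha_0]$. By (10), we have $F(\alpha,\tau)\ge\frac34Ad\sqrt\tau$ and $F(\alpha,t)\le Ad(\sqrt t+0.01\sqrt\tau)$ for all $t$. The monotonicity of $J$ and (12) give
$$
J(\alpha,\tau/16)\ge\frac2\tau\big(F(\alpha,\tau)-F(\alpha,\tau/16)\big)\ge0.98B,
$$
$$
J(\alpha,64\tau)\le0.26B,
$$
$$
3\kappa^2\alpha^2Q(\alpha,\tau/16)\le3\cdot10^{-4}\cdot2048\cdot0.19\,B\le0.12B.
$$

Integrate (13) over $t\in[\tau/16,64\tau]$. Using these three estimates, together with $Q\ge0$ and $\partial_\alpha F\ge0$, we obtain
$$
0.6B\le\frac2{\alpha_0}\int_{\tau/16}^{64\tau}\partial_\alpha F(\alpha,t)\,\frac{dt}t.
$$
Finally, average over $\alpha\in[\alpha_0,2\alpha_0]$. By (10), $F(2\alpha_0,t)-F(\alpha_0,t)\le2\alpha_0d$. Hence
$$
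0.6B\le\frac{4d\log1024}{\alpha_0}\le\frac{5600\,\kappa d}{\sqrt\tau}.
$$
Therefore $A\le10^4\kappa$, which proves Lemma 4. $\square$
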